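\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
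\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kr}{\mathcal{K}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumptions}[lemma]{Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{Restarted randomized GMRES converges with a sketch size\\ independent of the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how large a sketch restarted randomized GMRES needs. The usual quasi-optimality bound loses a fixed factor at each restart, and so guarantees convergence only if the sketch grows with the condition number. We show that no such growth is necessary. With restart length $m$ and a Gaussian sketch redrawn at each restart, $m+2$ rows suffice for every symmetric positive definite system. For every matrix with positive definite symmetric part, $m+3+42\,\Pe^2$ rows suffice, where $\Pe$ is an algebraic P\'eclet number that stays bounded when a convection--diffusion problem is refined. The number of cycles matches the classical field-of-values bound up to a constant and, for symmetric problems with short cycles, the Chebyshev bound up to a logarithm.

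The oversampling has the optimal order for every $m$: with at most $m-1+\Pe^2$ rows the method can diverge almost surely. Redrawing is also essential. A fixed sketch can make the method stall on a symmetric positive definite system, even though it embeds every vector that the method produces. Finally, for arbitrary matrices, arbitrary subspace embeddings and multiple right-hand sides, one exact row per right-hand side preserves the classical reduction factor up to a power $1-\mathcal{O}(\varepsilon^2)$.
\end{abstract}

\section{Introduction}

Let $\bA\in\mathbb{R}^{n\times n}$ be a large nonsingular matrix. We consider the solution of
$$\bA\bx=\bb$$
by GMRES~\cite{SS}, restarted every $m$ iterations. Randomized GMRES replaces the residual norm by the norm of a sketch, $\|\bTheta(\bb-\bA\bx)\|$, where $\bTheta$ is a random matrix with $k\ll n$ rows. This criterion comes from model order reduction~\cite{BN}. It was brought to Krylov methods by Balabanov and Grigori~\cite{RGS,RBGS}, through the randomized Gram--Schmidt process and its block version, and by Nakatsukasa and Tropp~\cite{NT}, through non-orthogonal bases. See~\cite{EKN} for a survey.

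The method is justified by quasi-optimality: its residual exceeds that of classical GMRES by at most a factor $1+\mathcal{O}(\varepsilon)$, where $\varepsilon\approx\sqrt{m/k}$ is the distortion of the sketch. This is satisfactory for one cycle. Large problems, including those in the experiments of~\cite{RBGS}, are however solved with restarts, and then the factor is lost again and again. For a symmetric positive definite matrix with condition number $\kappa\gg m^2$, a classical cycle may reduce the residual only by a factor of about $1-2m^2/\kappa$. Sketching can cost far more than this.

The loss within a cycle is real. A Gaussian sketch multiplies the expected squared residual by exactly $1+m/(k-m-1)$; see~\cite{EW} for sharp results on sketched least squares. An argument that compares the two residual norms cycle by cycle therefore needs $k\gtrsim\kappa/m$. For $\kappa=10^8$ and $m=50$ this means about half a million rows. The closest analyses of restarted sketched methods are the study of backward stability by Burke, Carson and Ma~\cite{BCM}, and that of restarted sketched harmonic Arnoldi by G\"uttel, Liu and Nyman~\cite{GLN}. Both treat the sketch through its embedding property. To our knowledge, no earlier result gives convergence for a fixed restart length with a sketch size independent of $\kappa$.

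In this paper we prove such a result, and identify the quantity that does govern the sketch size. Write $\bA=\bH+\bS$, with $\bH$ symmetric and $\bS$ skew-symmetric. Assume that $\bH$ is positive definite, which is the standard condition for convergence of restarted GMRES~\cite{EES}. Set
\begin{equation}\label{eq:param}
\lambda=\lambda_{min}(\bH),\qquad \kappa=\frac{\|\bA\|}{\lambda},\qquad \beta=\|\bS\bH^{-1/2}\|,\qquad \Pe=\frac{\beta}{\sqrt{\lambda}}.
\end{equation}
We show that, with a new Gaussian sketch at each restart, the method converges for all such systems if
$$k\geq m+3+42\,\Pe^2,$$
and diverges for some of them if $m\leq k\leq m-1+\Pe^2$. The oversampling $k-m$ thus depends neither on $n$, nor on $m$, nor on $\kappa$. For symmetric matrices $k=m+2$ suffices, that is, $52$ rows in the example above. With this choice each cycle produces a squared residual that is on average $m+1$ times the optimal one, and yet the iteration converges linearly.

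The proof measures progress in an energy norm, although the method minimizes a residual norm. The energy added by the sketch is controlled by the sum of the reciprocal harmonic Ritz values of the cycle. We show that the energy removed by the cycle is bounded from below by the same sum. That minimal residual methods decrease the energy norm on symmetric positive definite systems is known~\cite{FS}. What is new here is the comparison with the sketching error, and its extension to nonsymmetric matrices.

We also show that the choice between a fixed and a redrawn sketch decides whether the method converges at all. Fixed and redrawn sketches have been compared for regression, see for instance~\cite{PW,MLD}, but there the sketch approximates a Hessian and the gradient is exact. Borrowing this use of exact information from~\cite{PW}, we finally give an inexpensive modification of randomized block GMRES that can be restarted with any matrix and any oblivious embedding.

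The rest of this section fixes the notation and recalls the required facts on GMRES and sketching. Section~\ref{process} describes the restarted process. Section~\ref{analysis} contains the convergence theorems and the matching lower bound. Section~\ref{other} treats fixed sketches, other search spaces, and the modified method. The proofs are collected in Section~\ref{proofs}, and Section~\ref{concl} lists what remains open.

\subsection{Preliminaries}
Vectors and matrices are written in bold. We denote the Euclidean and spectral norms by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_\Frob$, and the nuclear norm by $\|\cdot\|_*$. For a positive definite $\bW$ we put $\|\bx\|_\bW^2=\bx^\T\bW\bx$. The symmetric part of a matrix is $\sym(\bC)=(\bC+\bC^\T)/2$, and $\preceq$ is the semidefinite order. The symbol $\chi_d^2$ stands for a chi-squared variable with $d$ degrees of freedom, and $\chi_d$ for its square root. Logarithms are natural. All computations are in exact arithmetic.

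\subsection{Restarted GMRES}
Let $\br$ be the residual at the start of a cycle, and let $\Kr_m(\bA,\br)=\mathrm{span}\{\br,\bA\br,\dots,\bA^{m-1}\br\}$. A classical cycle produces the shortest vector $\br_*$ of the affine space
$$\br+\bA\Kr_m(\bA,\br)=\{f(\bA)\br:\ \deg f\leq m,\ f(0)=1\}.$$
We write $\br_*=p(\bA)\br$, where $p$ is the residual polynomial. Its roots are the harmonic Ritz values~\cite{GR}. A randomized cycle produces the vector $\br_+$ of the same affine space that minimizes $\|\bTheta\br_+\|$. The vector $\br_*$ is used only in the analysis.

\subsection{Random sketching}
\begin{definition}
Let $0<\varepsilon<1$. A matrix $\bTheta\in\mathbb{R}^{k\times n}$ is an $\varepsilon$-embedding for a subspace $V$ if
$$|\bx^\T\by-(\bTheta\bx)^\T(\bTheta\by)|\leq\varepsilon\|\bx\|\|\by\|\quad\text{for all }\bx,\by\in V.$$
\end{definition}
A Gaussian sketch has independent $\mathcal{N}(0,1/k)$ entries. By~\cite[Theorem II.13]{DS}, its restriction to a fixed subspace of dimension $l\leq k$ has all singular values within $(\sqrt l+s)/\sqrt k$ of $1$, with probability at least $1-2e^{-s^2/2}$. In particular, it is a $1/2$-embedding for a fixed subspace of dimension $m+1$ with probability at least $1-\delta/2$ if
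\begin{equation}\label{eq:kemb}
k\geq 50(m+1)+100\log(4/\delta).
\end{equation}

\subsection{Effect of random sketching on a least-squares residual}
The next lemma is a form of the classical law of a regression coefficient~\cite{Ksh}. We recall its short derivation.

\begin{lemma}\label{lem:gauss}
Let $\bU\in\mathbb{R}^{n\times m}$ have orthonormal columns, and let $\br_*\neq\mathbf 0$ be orthogonal to them. Let $\bTheta$ be a Gaussian sketch with $k\geq m$ rows. The minimizer of $\|\bTheta\,\cdot\|$ on $\br_*+\mathrm{range}(\bU)$ is
$$\br_+=\br_*+\|\br_*\|\bU\bxi,$$
where $\bxi$ has density proportional to $(1+\|\bxi\|^2)^{-(k+1)/2}$. Equivalently, $\bxi$ is distributed as a standard Gaussian vector divided by an independent $\chi_{k-m+1}$. If $k\geq m+2$, then
\begin{equation}\label{eq:moments}
\Ex\,\bxi=\mathbf 0,\qquad \Ex\,\bxi\bxi^\T=\frac{1}{k-m-1}\,\bI.
\end{equation}
\end{lemma}
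\begin{proof}
We have $\bxi=-(\bTheta\bU)^\dagger\bTheta\br_*/\|\br_*\|$, and $\bTheta\bU$ is independent of $\bTheta\br_*$. Given the Wishart matrix $\bW=k(\bTheta\bU)^\T\bTheta\bU$, the vector $\bxi$ has law $\mathcal N(\mathbf 0,\bW^{-1})$. Its density is therefore proportional to
$$\int\det(\bW)^{(k-m)/2}e^{-\tr(\bW(\bI+\bxi\bxi^\T))/2}\,d\bW=\mathrm{const}\cdot\det(\bI+\bxi\bxi^\T)^{-(k+1)/2}.$$
This is the stated multivariate Student law, and $\Ex\,\chi_d^{-2}=1/(d-2)$ gives~\eqref{eq:moments}.
\end{proof}

\section{Restarted randomized GMRES process}\label{process}

The process under study is given in Algorithm~\ref{alg}. In exact arithmetic its iterates do not depend on the basis used in step 2. Our results therefore apply equally to the implementations in~\cite{RGS,RBGS} and in~\cite{NT}.

\begin{algorithm}[h]
\caption{Restarted randomized GMRES}\label{alg}
\begin{algorithmic}
\STATE \textbf{Given:} $\bA$, $\bb$, restart length $m$, sketch size $k\geq m$. Set $\bx_0=\mathbf 0$ and $\br_0=\bb$.
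\STATE \textbf{Output:} approximations $\bx_t$ with residuals $\br_t$.
\FOR{$t=0,1,2,\dots$}
\STATE 1. Select a sketching matrix $\bTheta_t$.
\STATE 2. Compute a basis $\bQ$ of $\Kr_m(\bA,\br_t)$.
\STATE 3. Solve $\by=\arg\min_\bz\|\bTheta_t(\br_t-\bA\bQ\bz)\|$.
\STATE 4. Set $\bx_{t+1}=\bx_t+\bQ\by$ and $\br_{t+1}=\bb-\bA\bx_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the sketch \emph{redrawn} if the matrices $\bTheta_t$ are independent, and \emph{fixed} if they are all equal. The second option is a natural one. It is taken, for example, in the restarted Rayleigh--Ritz algorithm of~\cite{RBGS}. The quasi-optimality bound does not distinguish between the two as long as the embedding property holds.

\section{Convergence analysis}\label{analysis}

\subsection{Assumptions}
\begin{assumptions}\label{ass}
The symmetric part $\bH$ of $\bA$ is positive definite. The sketch in Algorithm~\ref{alg} is Gaussian and redrawn.
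\end{assumptions}

We use the parameters~\eqref{eq:param}. Both $\kappa$ and $\Pe$ are invariant under positive scaling of $\bA$. We have $\cond(\bA)\leq\kappa\leq(1+\Pe)\cond(\bA)$, where the second inequality follows by applying $\bA$ to a lowest eigenvector of $\bH$. For symmetric matrices $\Pe=0$ and $\kappa=\cond(\bA)$. No normality is assumed.

\begin{remark}[Convection--diffusion]
Discretize $-\alpha\Delta+\bw\cdot\nabla$ on $(0,1)^l$ by central differences, with constant coefficients, Dirichlet conditions and mesh size $h\leq1/2$. Then $\bH=-\alpha\Delta_h$ and $\lambda\geq8l\alpha$. A central difference is the mean of two one-sided differences, so $\|\bS\by\|^2\leq\|\bw\|^2\by^\T(-\Delta_h)\by$. Hence
$$\Pe\leq\frac{\|\bw\|}{\alpha\sqrt{8l}}$$
on every mesh, whereas $\kappa$ grows like $h^{-2}$.
\end{remark}

Progress will be measured by the energy
\begin{equation}\label{eq:energy}
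\En(\br)=\br^\T(\bA+4\beta^2\bI)^{-1}\br.
\end{equation}
This is a positive definite quadratic form. If $\bA$ is symmetric, it is the squared $\bA$-norm of the error. The shift appears only in the analysis.

\subsection{Convergence guarantees}

\subsubsection{Analysis of one cycle}
Quasi-optimality bounds the sketching error by a fraction of the remaining residual. The following theorem bounds it by a fraction of the progress made in the cycle, however small that progress is.

\begin{theorem}\label{thm:cycle}
Consider one cycle of Algorithm~\ref{alg} from a given residual $\br$, under Assumptions~\ref{ass} and with $k\geq m+2$. Then $\En(\br_*)\leq\En(\br)$ and
\begin{equation}\label{eq:cycle}
\Ex\,\En(\br_+)\leq\En(\br_*)+\frac{1+21\,\Pe^2}{k-m-1}\,\big(\En(\br)-\En(\br_*)\big).
\end{equation}
If $\bA$ is symmetric, the numerator $1+21\,\Pe^2$ can be replaced by $1/2$. In that case, if $\br_*\neq\mathbf 0$, then $g=-p'(0)$ is positive and
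\begin{equation}\label{eq:identity}
\Ex\,\En(\br_+)=\En(\br)-\En(\br-\br_*)-\Big(2-\frac{1}{k-m-1}\Big)g\,\|\br_*\|^2.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

For a symmetric problem, a sketch with $m+2$ rows thus retains on average at least half of the classical decrease in energy. A sketch with $m+51$ rows retains at least $99\%$ of it.

\subsubsection{Analysis of the restarted process}

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg} under Assumptions~\ref{ass}. Suppose that $k\geq m+3+42\,\Pe^2$, or that $\bA$ is symmetric and $k\geq m+2$. Put
$$N=\min\left\{\frac{\kappa+\Pe^2}{m},\ \ 16\,\Pe^2+\frac{27\,\kappa\log(8\kappa)}{m^2}\right\},\qquad \varrho=1-\frac{1}{4+24N}.$$
Then, for all $t\geq0$,
\begin{equation}\label{eq:main}
\Ex\,\|\br_t\|^2\leq2\kappa\,\varrho^{\,t}\,\|\bb\|^2.
\end{equation}
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ we have $\|\br_t\|^2\leq2\kappa\delta^{-1}\varrho^{\,t}\|\bb\|^2$ for all $t$ simultaneously. In particular, $\bx_t\to\bA^{-1}\bb$ almost surely.
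\end{theorem}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

The bound decreases by a constant factor every $\mathcal O(1+N)$ cycles. The first expression in $N$ is what the field-of-values bound~\cite{Starke,EE} gives for classical GMRES in terms of $\kappa$ and $\Pe$. The second shows that the quadratic benefit of longer cycles survives sketching. For symmetric matrices and $m^2\leq\kappa$, it agrees with the Chebyshev count $\kappa/m^2$ up to the logarithm.

\begin{remark}
The proofs use the sketch only through~\eqref{eq:moments}. They apply to any unbiased least-squares solver in step 3 for which $\Ex\,\bxi\bxi^\T\preceq(2+42\,\Pe^2)^{-1}\bI$. This includes the exact solver, so~\eqref{eq:main} also holds for classical restarted GMRES.
\end{remark}

\subsection{Sharpness of the sketch size}

\begin{theorem}\label{thm:div}
Let $m\geq1$, $P\geq1$ and $m\leq k\leq m-1+P^2$. There is a normal matrix $\bA$ of order $m+1$, with positive definite symmetric part and $\Pe=P$, that has the following property. For almost every $\bb$, Algorithm~\ref{alg} with a redrawn Gaussian sketch satisfies
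$$\liminf_{t\to\infty}\frac1t\log\|\br_t\|>0\qquad\text{almost surely.}$$
\end{theorem}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

The dimension can be made arbitrarily large by appending the block $\lambda\bI$ to $\bA$ and zeros to $\bb$. Together, Theorems~\ref{thm:main} and~\ref{thm:div} show that the oversampling required on the class $\Pe\leq P$ is of exact order $P^2$ for $P\geq1$, uniformly in $m$.

\section{Other sketching strategies}\label{other}

\subsection{Fixed sketch}
With a fixed sketch, Algorithm~\ref{alg} is GMRES in a weighted inner product. Weights are known to affect restarted GMRES strongly~\cite{EMN}. We show that the small random weight coming from an accurate sketch is enough to stop convergence. The example consists of the first $m+1$ modes of the operator $-d^2/dx^2+\lambda$ on $(0,\pi)$ with Neumann conditions.

\begin{theorem}\label{thm:fixed}
Let $m\geq1$ and $0<\delta<1$, let $k$ satisfy~\eqref{eq:kemb}, and let $0<\lambda\leq\delta^2/(1600\,m^2k)$. Take
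$$\bA=\mathrm{diag}(\lambda,\lambda+1,\lambda+4,\dots,\lambda+m^2),\qquad \bb=(1,m^{-1/2},\dots,m^{-1/2})^\T.$$
Run Algorithm~\ref{alg} with a fixed Gaussian sketch $\bTheta$. With probability at least $1-\delta$, the matrix $\bTheta$ is a $1/2$-embedding for the whole space, and $\|\br_t\|\geq\|\bb\|/2$ for all $t$.
\end{theorem}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

Again the dimension can be enlarged by padding. For a given $m$, a fixed Gaussian sketch therefore needs a number of rows that grows at least linearly with $\kappa$, while a redrawn one needs $m+2$. It also follows that Theorem~\ref{thm:main} cannot be deduced from the embedding property alone.

\subsection{Search spaces independent of the residual}
One might suspect that any convergent minimal residual iteration tolerates unbiased sketching errors. This is false. The next result covers, for instance, block coordinate descent.

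\begin{proposition}\label{prop:obl}
In Algorithm~\ref{alg}, replace the Krylov spaces by any prescribed sequence of $m$-dimensional spaces. Let the sketch be Gaussian and redrawn, with $m\leq k<n-1$. Let $\bb$ be uniformly distributed on the unit sphere, independently of the sketches. Then, for every nonsingular $\bA$ and every $t$,
$$\Ex\,\|\br_t\|^{-(n-k-1)}=1,\qquad\text{and hence}\qquad\mathbb P\big(\|\br_t\|\leq1/2\big)\leq2^{-(n-k-1)}.$$
\end{proposition}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

\subsection{Anchored sketch for block GMRES}
Structured sketches need not satisfy~\eqref{eq:moments}, and $\Pe$ may be large or undefined. Both situations can be handled by a small change of step 1, which we describe for several right-hand sides. Let $\bQ_0$ be an orthonormal basis of the span of the current residuals. For the duration of the cycle, replace $\bTheta$ by the \emph{anchored} sketch
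$$\bTheta'=\begin{bmatrix}\bQ_0^\T\\ \bTheta(\bI-\bQ_0\bQ_0^\T)\end{bmatrix}.$$
Once $\bTheta\bQ_0$ is known, $\bTheta'\bx$ is obtained from $\bTheta\bx$ and $\bQ_0^\T\bx$. This adds one inner product per right-hand side, within the same global reduction.

\begin{proposition}\label{prop:anchor}
Let $\bA$ be nonsingular and let $V$ be any search space, for example a block Krylov space. Suppose that $\bTheta$ is an $\varepsilon$-embedding for $\mathrm{range}(\bQ_0)+\bA V$, with $\varepsilon<1/2$. For a nonzero $\br\in\mathrm{range}(\bQ_0)$, let $\br_*$ and $\br_+$ minimize $\|\cdot\|$ and $\|\bTheta'\cdot\|$, respectively, on $\br+\bA V$. Then
$$\frac{\|\br_+\|}{\|\br\|}\leq\left(\frac{\|\br_*\|}{\|\br\|}\right)^{1-\varepsilon^2/(1-\varepsilon)^2}.$$
\end{proposition}
\begin{proof}
See Section~\ref{proofs}.
\end{proof}

Suppose that a classical cycle reduces every residual by a factor $\vartheta<1$. With $\varepsilon=1/4$, an anchored cycle then reduces it by $\vartheta^{8/9}$. If $\bTheta$ is redrawn from an oblivious embedding distribution, the hypothesis of the proposition holds over any prescribed number of cycles by a union bound.

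\section{Proofs of propositions and theorems}\label{proofs}

We begin with some facts that are shared by the proofs of Theorems~\ref{thm:cycle} and~\ref{thm:main}. For $\eta\geq0$ put $\bR_\eta=(\bA+\eta\bI)^{-1}$ and $\bH_\eta=\bH+\eta\bI$. Then
$$\sym(\bR_\eta)=\bR_\eta\bH_\eta\bR_\eta^\T=(\bH_\eta+\bS^\T\bH_\eta^{-1}\bS)^{-1}.$$
Skew-symmetry gives $\|\bH^{-1/2}\bS\|=\beta$, and so
\begin{equation}\label{eq:sym}
\bH_{\eta+\beta^2}^{-1}\preceq\sym(\bR_\eta)\preceq\bH_\eta^{-1}.
\end{equation}
Since $\bA\bR_\eta=\bI-\eta\bR_\eta$ and $\|(\bA+\eta\bI)\by\|\geq\|\bA\by\|$ for all $\by$, we also have
\begin{equation}\label{eq:AR}
\bx^\T\bA\bR_\eta\bx\geq\frac{\lambda}{\lambda+\eta}\|\bx\|^2,\qquad\|\bA\bR_\eta\|\leq1.
\end{equation}
Write $L=\|\bA\|$. By~\eqref{eq:sym},
\begin{equation}\label{eq:equiv}
\frac{\|\bx\|^2}{L+5\beta^2}\leq\En(\bx)\leq\frac{\|\bx\|^2}{\lambda+4\beta^2},\qquad\text{where}\quad\frac{L+5\beta^2}{\lambda+4\beta^2}\leq2\kappa.
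\end{equation}

Now consider one cycle. If $\br_*=\mathbf 0$, then $\br_+=\mathbf 0$ almost surely and there is nothing to prove. Assume $\br_*\neq\mathbf 0$. Then $\br,\bA\br,\dots,\bA^m\br$ are linearly independent, since otherwise $\bA\Kr_m(\bA,\br)=\Kr_m(\bA,\br)$ would contain $\br$. Let $\bU$ be an orthonormal basis of $\mathcal U=\bA\Kr_m(\bA,\br)$, and set
$$q(z)=\frac{1-p(z)}{z},\qquad\bv=\br-\br_*=\bA q(\bA)\br=\bU\bU^\T\br,\qquad\bG=\bU^\T\bA^{-1}\bU,\qquad g=\tr\bG.$$
The matrix $\sym(\bG)$ is positive definite and has trace $g$. Together with~\eqref{eq:sym}, this gives
\begin{equation}\label{eq:gbasic}
g\geq\frac{m}{L+\beta^2},\qquad\text{and}\qquad\bu^\T\bH_{\beta^2}^{-1}\bu\leq\bu^\T\bA^{-1}\bu\leq g\|\bu\|^2\quad\text{for }\bu\in\mathcal U.
\end{equation}

Part (a) of the next lemma restates the characterization of $p$ by harmonic Ritz values~\cite{GR}. The division in part (c) is the device used for shifted systems by Frommer and Gl\"assner~\cite{FG}.

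\begin{lemma}\label{lem:krylov}
\begin{enumerate}
\item[(a)] We have $p(z)=\det(\bI-z\bG)$. Consequently $g=q(0)=-p'(0)$, and $p(-\eta)\geq1+\eta g$ for $\eta\geq0$.
\item[(b)] Let $\bu=\bA h(\bA)\br$ with $\deg h<m$. Then $\bA^{-1}\bu-h(0)\br_*\in\mathcal U$, and $|h(0)|\,\|\br_*\|\leq\sqrt{g/\lambda}\,\|\bu\|$.
\item[(c)] Let $\deg f\leq m$, $\eta>0$ and $c=f(-\eta)/p(-\eta)$. Then
$$\bA\bR_\eta f(\bA)\br=c\,\bA\bR_\eta\br_*+\bA h(\bA)\br$$
for a polynomial $h$ with $\deg h<m$ and $\eta\,h(0)=f(0)-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $p(z)=1-\sum_{j=1}^m c_jz^j$. The matrix $\bG$ represents the map $\bU\bU^\T\bA^{-1}$ on $\mathcal U$. This map sends $\bA^j\br$ to $\bA^{j-1}\br$ for $2\leq j\leq m$, and $\bA\br$ to $\bv=\sum_jc_j\bA^j\br$. Thus $\bG$ is similar to a companion matrix, and $\det(\bI-z\bG)=p(z)$. The eigenvalues $\gamma_j$ of the real matrix $\bG$ have positive real parts. Hence
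$$p(-\eta)=\prod_j|1+\eta\gamma_j|\geq\prod_j(1+\eta\,\mathrm{Re}\,\gamma_j)\geq1+\eta g.$$

(b) The polynomial $h-h(0)p$ has degree at most $m$ and vanishes at zero, which gives the first claim. Since $\br_*\perp\mathcal U$, it follows that
$$h(0)^2\|\br_*\|^2\leq\|\bA^{-1}\bu\|^2\leq\lambda^{-1}\|\bA^{-1}\bu\|_\bH^2=\lambda^{-1}\bu^\T\bA^{-1}\bu\leq\lambda^{-1}g\|\bu\|^2.$$

(c) Take $h(z)=(f(z)-c\,p(z))/(z+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Put $\sigma=4\beta^2$, $\rho=\|\br_*\|$ and $\Delta=\En(\br)-\En(\br_*)$. By~\eqref{eq:sym} we have $\sym(\bR_\sigma)\preceq\bH_{\beta^2}^{-1}\preceq\sym(\bA^{-1})$. Lemma~\ref{lem:gauss} therefore gives
\begin{equation}\label{eq:noise}
\Ex\,\En(\br_+)-\En(\br_*)=\frac{\rho^2\tr(\bU^\T\bR_\sigma\bU)}{k-m-1}\leq\frac{g\rho^2}{k-m-1},
\end{equation}
with equality if $\beta=0$.

Suppose first that $\bA$ is symmetric. Lemma~\ref{lem:krylov}(b) with $h=q$ shows that $\br_*^\T\bA^{-1}\bv=g\rho^2$. Hence
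$$\Delta=\En(\bv)+2g\rho^2.$$
Combined with~\eqref{eq:noise}, this proves both statements on symmetric matrices.

For general $\bA$ it remains to prove that
\begin{equation}\label{eq:key}
g\rho^2\leq(1+21\,\Pe^2)\,\Delta.
\end{equation}
This has just been shown for $\beta=0$, so let $\beta>0$. Define
$$\bx=\bR_\sigma\bv,\qquad\by=\bR_\sigma\br_*,\qquad\tau=\frac{q(-\sigma)}{p(-\sigma)}=\frac1\sigma\Big(1-\frac{1}{p(-\sigma)}\Big),$$
and
$$\psi=\En(\bv)=\|\bx\|_{\bH_\sigma}^2,\qquad\varphi=\br_*^\T\bA\by=\|\bA\by\|^2+\sigma\|\by\|_\bH^2.$$
Lemma~\ref{lem:krylov}(a) yields
\begin{equation}\label{eq:tau}
\frac{g}{1+\sigma g}\leq\tau\leq\frac1\sigma.
\end{equation}
Lemma~\ref{lem:krylov}(c) with $f=q$ yields
\begin{equation}\label{eq:split}
\bx=\tau\bA\by+\bw,\qquad\bw=\bA h(\bA)\br\in\mathcal U,\qquad\sigma h(0)=g-\tau.
\end{equation}

\emph{Step 1: the decrease in energy.} From~\eqref{eq:split} and $\br_*\perp\mathcal U$ we get $\br_*^\T\bx=\tau\varphi$. Furthermore,
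$$\bv^\T\by=\bx^\T(\bA+\sigma\bI-2\bS)\by=\tau\varphi-2\bx^\T\bS\by.$$
Expanding $\En(\br_*+\bv)$, we obtain
\begin{equation}\label{eq:Delta}
\Delta=\psi+2\tau\varphi-2\bx^\T\bS\by.
\end{equation}

\emph{Step 2: the skew-symmetric term.} Let $\bu\in\mathcal U$ be a unit vector. The function $s\mapsto s/(1+3\beta^2s)$ is concave and increasing for $s>0$, and maps $\bH_{\beta^2}^{-1}$ to $\bH_\sigma^{-1}$. By Jensen's inequality,~\eqref{eq:gbasic} and~\eqref{eq:tau},
$$\bu^\T\bH_\sigma^{-1}\bu\leq\frac{g}{1+3\beta^2g}\leq\frac43\,\tau.$$
The Cauchy--Schwarz inequality then gives $(\bu^\T\bx)^2\leq\frac43\tau\psi$. This bounds the component of $\bx$ in $\mathcal U$. By~\eqref{eq:split}, the component orthogonal to $\mathcal U$ has norm at most $\tau\|\bA\by\|$. Hence $\|\bx\|^2\leq\frac43\tau\psi+\tau^2\|\bA\by\|^2$. Using $2\|\bS\by\|\leq\sqrt\sigma\|\by\|_\bH$, we find
$$2|\bx^\T\bS\by|\leq\frac12\Big(\tau\sigma\|\by\|_\bH^2+\frac{\|\bx\|^2}{\tau}\Big)\leq\frac12\tau\varphi+\frac23\psi.$$
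Substitution into~\eqref{eq:Delta} gives
\begin{equation}\label{eq:Delta2}
\Delta\geq\frac13\psi+\frac32\tau\varphi.
\end{equation}

\emph{Step 3: comparison with $g\rho^2$.} By~\eqref{eq:AR} we have $\rho^2\leq(1+4\Pe^2)\varphi$. So~\eqref{eq:Delta2} implies
\begin{equation}\label{eq:part1}
\tau\rho^2\leq\frac23(1+4\Pe^2)\Delta.
\end{equation}
Next, $\sigma\|\bx\|^2\leq\psi$, and $\sigma\tau^2\|\bA\by\|^2\leq\tau\varphi$ by~\eqref{eq:tau}. From~\eqref{eq:split}, the Cauchy--Schwarz inequality and~\eqref{eq:Delta2} we get
$$\sigma\|\bw\|^2\leq\big(\sqrt\psi+\sqrt{\tau\varphi}\big)^2\leq\Big(3+\frac23\Big)\Delta=\frac{11}{3}\Delta.$$
Applying Lemma~\ref{lem:krylov}(b) to $\bw$ and using $\sigma/\lambda=4\Pe^2$, we conclude that
\begin{equation}\label{eq:part2}
(g-\tau)\rho^2\leq\rho\,\sigma\sqrt{g/\lambda}\,\|\bw\|\leq2\sqrt{\frac{g\rho^2}{3}\cdot11\,\Pe^2\Delta}\leq\frac{g\rho^2}{3}+11\,\Pe^2\Delta.
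\end{equation}
The sum of~\eqref{eq:part1} and~\eqref{eq:part2} gives $g\rho^2\leq(1+\frac{41}{2}\Pe^2)\Delta$, which implies~\eqref{eq:key}.
\end{proof}

For the rate of convergence we need a lower bound on $g$. We use the theorem of Crouzeix and Palencia~\cite{CP}: for every polynomial $f$, the norm $\|f(\bA)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ over the complex numerical range of $\bA$.

\begin{lemma}\label{lem:g}
If $\|\br_*\|\geq\|\br\|/(2\sqrt\kappa)$, then $\lambda g\geq1/N$, with $N$ as in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
By~\eqref{eq:gbasic},
\begin{equation}\label{eq:first}
\frac{1}{\lambda g}\leq\frac{\kappa+\Pe^2}{m}.
\end{equation}
Put $\Lambda=\log(20\kappa^{3/2})$, so that $1\leq\Lambda\leq\frac32\log(8\kappa)$. It remains to show that
\begin{equation}\label{eq:second}
\frac{1}{\lambda g}\leq16\,\Pe^2+\frac{18\kappa\Lambda}{m^2}.
\end{equation}
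Let $\eta=\max\{4\beta^2,\,9L\Lambda^2/m^2\}$. If $\eta>L$, then $\kappa<4\Pe^2$ or $m<3\Lambda$, and in both cases~\eqref{eq:second} follows from~\eqref{eq:first}. If $16\beta^2g>1$, then~\eqref{eq:second} is immediate. We may thus assume that $\eta\leq L$ and $16\beta^2g\leq1$. We shall bound $p(-\eta)$ from both sides.

\emph{Upper bound.} Let $\bD=\bA^{-1}\bU$. Then $\bG=\bD^\T\bH\bD-\bOmega$, where $\bOmega=\bD^\T\bS\bD$ is skew-symmetric and $\tr(\bD^\T\bH\bD)=g$. By Lemma~\ref{lem:krylov}(b), $\bD=\br_*\ba^\T+\bU\bG$ for some $\ba\in\mathbb R^m$. Let $\bPi$ be the orthogonal projector onto $\ba^\perp$. A skew-symmetric form vanishes on a line, so $\bOmega=\bOmega\bPi+\bPi\bOmega(\bI-\bPi)$. Therefore
$$\|\bOmega\|_*\leq2\|\bOmega\bPi\|_*\leq2\|\bS\bD\|_\Frob\|\bD\bPi\|_\Frob\leq2\beta\sqrt g\,\|\bG\|_\Frob\leq\tfrac12\|\bG\|_*.$$
Since $\|\bG\|_*\leq g+\|\bOmega\|_*$, we get $\|\bG\|_*\leq2g$, and
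\begin{equation}\label{eq:pupper}
p(-\eta)=\det(\bI+\eta\bG)\leq e^{\eta\|\bG\|_*}\leq e^{2\eta g}.
\end{equation}

\emph{Lower bound.} With $T_m$ the Chebyshev polynomial, take
$$f(z)=T_m\Big(1-\frac{z}{2L}\Big)=\cos\Big(2m\arcsin\frac{\sqrt z}{2\sqrt L}\Big).$$
A point $z$ of the numerical range satisfies $|z|\leq L$, $\mathrm{Re}\,z>0$ and $|\mathrm{Im}\,z|\leq\beta\sqrt{\mathrm{Re}\,z}$. Writing $\sqrt z=a+ib$ with $a>0$, we get $2a|b|\leq\beta a$, that is, $|b|\leq\beta/2$. On the disc of radius $1/2$, the derivative of $\arcsin$ is at most $2/\sqrt3$ in modulus. Hence
$$\|f(\bA)\|\leq(1+\sqrt2)\,e^{m\beta/\sqrt{3L}}.$$
On the other hand, $\mathrm{arsinh}\,s\geq0.96\,s$ on $[0,1/2]$, so $f(-\eta)\geq\frac12e^{0.96\,m\sqrt{\eta/L}}$. As $\beta\leq\sqrt\eta/2$, we obtain
$$\frac{f(-\eta)}{\|f(\bA)\|}\geq\frac15\,e^{\frac23m\sqrt{\eta/L}}\geq\frac15\,e^{2\Lambda}.$$
Multiplying the identity of Lemma~\ref{lem:krylov}(c) by $\br_*^\T$ and using~\eqref{eq:AR} gives
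$$\frac{f(-\eta)}{p(-\eta)}\cdot\frac{\lambda}{\lambda+\eta}\|\br_*\|^2\leq\br_*^\T\bA\bR_\eta f(\bA)\br\leq\|\br_*\|\,\|f(\bA)\|\,\|\br\|.$$
Since $\lambda/(\lambda+\eta)\geq1/(2\kappa)$, it follows that $p(-\eta)\geq e^{2\Lambda}/(20\kappa^{3/2})=e^\Lambda$.

Comparison with~\eqref{eq:pupper} shows that $2\eta g\geq\Lambda$. Thus $1/(\lambda g)\leq\max\{8\Pe^2/\Lambda,\,18\kappa\Lambda/m^2\}$, which proves~\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a cycle that starts from $\br$, and let $\Delta=\En(\br)-\En(\br_*)$. Under either hypothesis on $k$, Theorem~\ref{thm:cycle} gives $\Ex\,\En(\br_+)\leq\En(\br)-\Delta/2$.

If $\En(\br_*)\leq\En(\br)/2$, then $\Delta\geq\En(\br)/2$. Otherwise~\eqref{eq:equiv} gives $\|\br_*\|^2\geq\|\br\|^2/(4\kappa)$, so Lemma~\ref{lem:g} applies. By~\eqref{eq:key} and~\eqref{eq:equiv},
$$\Delta\geq\frac{g\|\br_*\|^2}{1+21\Pe^2}\geq\frac{1+4\Pe^2}{1+21\Pe^2}\,\lambda g\,\En(\br_*)\geq\frac{\En(\br)}{12N}.$$
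In both cases $\Ex\,\En(\br_+)\leq\varrho\,\En(\br)$. The sketches are independent, so $\varrho^{-t}\En(\br_t)$ is a nonnegative supermartingale. Taking expectations and using~\eqref{eq:equiv} proves~\eqref{eq:main}. The simultaneous bound follows from the maximal inequality for nonnegative supermartingales. Letting $\delta\to0$ gives almost sure convergence.
\end{proof}

In the next two proofs the order of $\bA$ is $m+1$. The admissible residuals then form a hyperplane, which can be found by Lagrange interpolation, as in the analysis of classical GMRES by Liesen and Tich\'y~\cite{LT}.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Identify $\mathbb R^{m+1}$ with $\mathbb C\times\mathbb R^{m-1}$, and write $\br=(y,h_1,\dots,h_{m-1})$. Let $\bA$ multiply $y$ by $\mu=1+iP$ and $h_j$ by $jM$, where $M\geq1$ will be chosen large. This matrix is normal, with $\lambda=1$ and $\Pe=\beta=P$.

Real polynomials of degree at most $m$ are parametrized by their values at $\mu,M,\dots,(m-1)M$. By Lagrange interpolation,
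$$f(0)=\mathrm{Re}\big(c\,f(\mu)\big)+\sum_{j=1}^{m-1}c_jf(jM),\qquad c=\frac{i\bar\mu}{P}\prod_{j=1}^{m-1}\Big(1-\frac{\mu}{jM}\Big)^{-1},\qquad c_j=\mathcal O(M^{-2}).$$
In particular, $|c|^2\to1+P^{-2}$ as $M\to\infty$. Suppose that $y$ and all $h_j$ are nonzero. Then $\br+\bA\Kr_m(\bA,\br)$ is the hyperplane $\{\bx:\bnu^\T\bx=1\}$, where
$$\bnu=\big(\overline{c/y},\ c_1/h_1,\dots,c_{m-1}/h_{m-1}\big).$$
Put $\bn=\bnu/\|\bnu\|$ and $d=k-m+1$. By Lemma~\ref{lem:gauss}, $\br_+$ has the direction of $\chi_d\bn+\bz$, with $\bz$ an independent standard Gaussian vector in $\bn^\perp$. Hence
$$\br_+=\frac{\bom}{\bnu^\T\bom},$$
where the unit vector $\bom$ has density proportional to $(\bn^\T\bom)^{d-1}$ on the hemisphere $\bn^\T\bom>0$. This density is bounded by a constant that depends only on $k$ and $m$. In particular, if $y$ and all $h_j$ are nonzero for $\bb$, then almost surely they are nonzero in all cycles.

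Let $\omega_y\in\mathbb C$ be the first component of $\bom$, and define
$$\Phi(\bn)=\Ex\log\frac{|\omega_y|}{\bn^\T\bom}.$$
The term $\Ex\log(\bn^\T\bom)$ does not depend on $\bn$, and $\log|\omega_y|$ is integrable on the sphere. By dominated convergence $\Phi$ is continuous. On the unit circle of $\mathbb C\times\{\mathbf 0\}$ it takes the constant value
$$\Phi_0=\frac12\,\Ex\log\Big(1+\frac{\chi_1^2}{\chi_d^2}\Big)=\frac12\Big(\Psi\big(\tfrac{d+1}2\big)-\Psi\big(\tfrac d2\big)\Big)>\frac12\log\Big(1+\frac1d\Big).$$
Here the two chi-squared variables are independent, $\Psi$ is the digamma function, and we used $\Psi'(s)>1/s$. Since $d\leq P^2$, the number $\gamma=\Phi_0-\frac12\log(1+P^{-2})$ is positive.

Let $X_t=\log|y_{t+1}/y_t|$, and let $\mathcal F_t$ be the $\sigma$-algebra generated by $\br_0,\dots,\br_t$. Put $e_t^2=|y_t|^2\sum_jc_j^2/h_{t,j}^2$, so that $|y_t|^2\|\bnu_t\|^2=|c|^2+e_t^2$. Then
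$$\Ex[X_t\,|\,\mathcal F_t]=\Phi(\bn_t)-\tfrac12\log(|c|^2+e_t^2).$$
The vector $\bn_t$ lies within distance $e_t/|c|$ of the circle on which $\Phi=\Phi_0$. Moreover, $e_t\leq\sum_j|c_j|/|\omega_{t,j}|$, where $\omega_{t,j}=h_{t,j}/\|\br_t\|$. Therefore $|\Ex[X_t|\mathcal F_t]-\gamma|$ is bounded by a function of $\br_t/\|\br_t\|$ that tends to zero almost everywhere on the sphere as $M\to\infty$. For large $M$ this function is dominated by a constant plus $\log(1+\sum_j|\omega_{t,j}|^{-1})$, which is integrable.

For $t\geq1$, the conditional density of $\br_t/\|\br_t\|$ given $\mathcal F_{t-1}$ is bounded independently of $M$ and of the past. We can thus fix $M$ so large that
$$\Ex[X_t\,|\,\mathcal F_{t-1}]\geq\gamma/2\qquad\text{for all }t\geq1.$$
The same density bound gives $\sup_{t\geq1}\Ex X_t^2<\infty$. The variables $X_t-\Ex[X_t|\mathcal F_{t-1}]$ form a martingale difference sequence along even $t$, and another along odd $t$. The strong law of large numbers for such sequences yields $\liminf t^{-1}\log|y_t|\geq\gamma/2$ almost surely. Finally, $\|\br_t\|\geq|y_t|$.
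\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Number the coordinates from $0$ to $m$. Let $c_0,\dots,c_m$ be the weights for which $f(0)=\sum_jc_jf(\lambda+j^2)$ whenever $\deg f\leq m$. For $j\geq1$ put $\alpha_j=c_j/c_0$. The Lagrange formula gives
$$|\alpha_j|=\frac{2\lambda}{\lambda+j^2}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\leq\frac{2\lambda}{j^2}.$$
With $\zeta=\delta/(2m\sqrt k)$, we therefore have $\sum_j|\alpha_j|\leq4\lambda\leq\zeta^2/100$.

Let $\bW=\bTheta^\T\bTheta$, and write
$$\bW^{-1}=\gamma\begin{bmatrix}1&\bz^\T\\ \bz&\bC+\bz\bz^\T\end{bmatrix},\qquad\gamma>0,\quad\bC\succeq\mathbf 0.$$
The vector $(1,\bz)$ minimizes $\|\bTheta\,\cdot\|$ among all vectors with zeroth coordinate $1$. By Lemma~\ref{lem:gauss}, $\mathbb P(|z_j|<\zeta)\leq\zeta\,\Ex\chi_{k-m+1}\leq\zeta\sqrt k$. In view of~\eqref{eq:kemb}, with probability at least $1-\delta$ we have
$$\tfrac12\bI\preceq\bW\preceq\tfrac32\bI\qquad\text{and}\qquad|z_j|\geq\zeta\quad\text{for all }j.$$
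The rest of the proof is deterministic. On this event $\gamma\geq2/3$ and $\|\bC+\bz\bz^\T\|\leq3$, so $|C_{ij}|\leq3$ and $|z_j|\leq\sqrt3$.

Consider a residual $\br=s\,(1,\bx)$ with $s\neq0$ and with $\bx$ in the set $\mathcal X=\{\bx:|x_j|\geq\zeta/2\text{ for all }j\}$. The vector $\bb$ is of this form, with $s=1$. Define $\bu$ by $u_j=\alpha_j/x_j$. Then $\|\bu\|_1\leq\zeta/50$ and $|\bz^\T\bu|\leq0.04$. The admissible residuals form the hyperplane through $\br$ with normal $(1,\bu)$. Hence $\br_+$ is a multiple of $\bW^{-1}(1,\bu)$. Writing $\br_+=s_+(1,\bx_+)$, we find
\begin{equation}\label{eq:map}
\bx_+=\bz+\frac{\bC\bu}{1+\bz^\T\bu},\qquad\frac{s}{s_+}=1+\frac{\bu^\T(\bx_+-\bx)}{1+\sum_j\alpha_j}.
\end{equation}
In particular, $\|\bx_+-\bz\|_\infty\leq\zeta/16$. So $\bx_+\in\mathcal X$, and~\eqref{eq:map} holds in every cycle.

For two points $\bx,\bx'\in\mathcal X$ we have
$$\|\bu-\bu'\|_1\leq\frac{4}{\zeta^2}\sum_j|\alpha_j|\,\|\bx-\bx'\|_\infty\leq\frac1{25}\|\bx-\bx'\|_\infty.$$
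On the ball $\|\bu\|_1\leq1/50$, the map $\bu\mapsto\bC\bu/(1+\bz^\T\bu)$ is Lipschitz from $\ell_1$ to $\ell_\infty$, with constant at most $3/0.96+3\sqrt3/(50\cdot0.96^2)<4$. Thus $\bx\mapsto\bx_+$ contracts distances on $\mathcal X$ by the factor $4/25$. The first displacement is at most $1+\sqrt3+1/16<3$, so the displacements $\|\bx_+-\bx\|_\infty$ of all cycles sum to less than $4$. By~\eqref{eq:map}, the quantities $|s/s_+-1|$ sum to less than $4/(50\cdot0.99)<0.09$. Consequently
$$\|\br_t\|\geq s_t\geq e^{-0.09}>\|\bb\|/2\qquad\text{for all }t.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obl}]
Let $V$ be the search space of a cycle. Since $\|\br_+\|^2=\|\br_*\|^2(1+\|\bxi\|^2)$, Lemma~\ref{lem:gauss} says that $\br_+$ has density proportional to $\|\br_+\|^{-(k+1)}$ on $\br+\bA V$. By Fubini's theorem, the cycle preserves the measure $\pi(d\br)=\|\br\|^{-(k+1)}d\br$ on $\mathbb R^n$. As $k+1<n$, the unit ball $B$ has finite positive measure. We have $\br_t=\bC_t\bb$ for a random matrix $\bC_t$ that is independent of $\bb$. Invariance of $\pi$ and polar coordinates give
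$$\pi(B)=\Ex\,\pi\{\br:\|\bC_t\br\|\leq1\}=\pi(B)\;\Ex\,\|\bC_t\bb\|^{-(n-k-1)}.$$
This is the first claim. The second follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Let $\bPi=\bI-\bQ_0\bQ_0^\T$. This projector maps $\mathrm{range}(\bQ_0)+\bA V$ into itself. Hence, for $\bx$ and $\by$ in that space,
$$|\bx^\T\by-(\bTheta'\bx)^\T\bTheta'\by|\leq\varepsilon\|\bPi\bx\|\|\bPi\by\|.$$
Write $\br_+=\br_*-\bu$ with $\bu\in\bA V$. The normal equations and $\br_*^\T\bu=0$ give
$$(1-\varepsilon)\|\bu\|^2\leq\|\bTheta'\bu\|^2=(\bTheta'\br_*)^\T\bTheta'\bu\leq\varepsilon\|\bPi\br_*\|\|\bu\|.$$
If $\br_*=\mathbf 0$, then $\bu=\mathbf 0$ and we are done. Otherwise put $s=\|\br_*\|^2/\|\br\|^2$ and $\theta=\varepsilon^2/(1-\varepsilon)^2$. Since $\bPi\br=\mathbf 0$ and $\br^\T\br_*=\|\br_*\|^2$, we have $\|\bPi\br_*\|^2\leq\|\br_*-s\br\|^2=(1-s)\|\br_*\|^2$. Therefore
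$$\frac{\|\br_+\|^2}{\|\br\|^2}\leq s\big(1+\theta(1-s)\big)\leq s\big(1+\theta\log(1/s)\big)\leq s^{1-\theta}.\qedhere$$
\end{proof}

\section{Concluding remarks}\label{concl}

We have determined, up to a constant factor, the oversampling that restarted randomized GMRES needs with a redrawn Gaussian sketch. It is governed by the size of the skew-symmetric part of the matrix, as measured by $\Pe$, and not by the conditioning. Two practical recommendations follow. The sketch should be redrawn at each restart. It should also be anchored at the current residuals when it is structured or when the problem is far from symmetric.

The results have limits. They are proved in exact arithmetic, and we report no numerical experiments. Theorem~\ref{thm:main} matches worst-case bounds for classical GMRES, but does not say that the two methods converge equally fast on each individual system. For the unmodified method we treated one right-hand side and relied on the exact unbiasedness of Gaussian sketches. Structured sketches and block methods are covered only after anchoring. It remains open whether an analogue of Theorem~\ref{thm:main} holds for unmodified block GMRES, and for the restarted randomized Rayleigh--Ritz method of~\cite{RBGS}.

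\end{document}
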